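# Sequential Peer Prediction on Heterogeneous Tasks: The Limits of Learning without Ground Truth

Claude

*Autonomous unpublished manuscript*

## Abstract

A requester who pays by peer prediction can tune her bonus only if she can infer accuracy from agreement. The sequential mechanism of Liu and Chen makes this inference by assuming that accuracy does not depend on the task. We remove that assumption. Tasks are binary, the $N$ workers err independently given the task, and each is at least as good as a coin. Otherwise accuracy may vary arbitrarily with the worker and the task. We show two results.

(1) The distribution of the labels determines average accuracy up to an interval of worst-case length $(\beta/\pi+o(1))\ln N/N$, where $\beta=0.2801\ldots$ is Bernstein's constant. It determines all $N$ individual accuracies up to a worst-case *total* error of $\Theta(\log N)$. An explicit surrogate label attains this order, whereas majority vote has total bias of order $\sqrt N$.

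(2) With $A$ posted bonuses, majority teams of odd size $3\le K\le N/4$ and horizon $T\ge(NA)^4$, the minimax regret is
$$\Theta\Big(T\sqrt K\Big(\frac{\log N}{N}+\frac1{\sqrt{N\log T}}\Big)\Big).$$
This holds for non-strategic workers with arbitrary responses to the bonus. It also holds for ex ante symmetric strategic workers who play the truthful one-stage equilibrium, when the two answers are equally likely. In our mechanism that play is an exact equilibrium of the undiscounted repeated game.

## 1 Introduction

Peer prediction rewards a worker by comparing his answer with those of other workers (Miller, Resnick, and Zeckhauser 2005). It can induce costly effort even though no answer is ever checked (Dasgupta and Ghosh 2013; Witkowski et al. 2013). How much effort it induces depends on the bonus, so the requester must decide whether a higher bonus buys enough accuracy to be worth paying.

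Liu and Chen (2017) showed that she can learn this from the labels alone, with regret $\tilde O(T^{3/4})$. Their mechanism rests on one identity: two workers of accuracy $p\ge1/2$ agree with probability $p^2+(1-p)^2$, and this equation can be solved for $p$. They extend the idea to unequal workers under a mean-field assumption, and leave the exact system of matching equations for further study. In both versions, a worker's accuracy is the same on every task.

In practice some tasks are hard for everyone and others are easy only for specialists. The identity then fails. This paper determines what can still be learned from agreement, keeping only the assumptions of Condorcet's jury theorem on each task separately: errors are independent, and nobody is worse than chance.

Our contributions are as follows.

1. We find the sharp asymptotic limit, $(\beta/\pi)\ln N/N$, on identifying average accuracy without ground truth. If up to $a$ workers per task may be worse than chance, while the crowd on average is not, the limit is $\Theta((\log N+\sqrt a)/N)$.
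2. We construct a surrogate label that evaluates all workers at once with total bias $O(\log N)$. This order is optimal.
3. We determine the minimax regret of learning the bonus up to constant factors, for finite bonus sets and $T\ge(NA)^4$. It is linear in $T$ for every fixed crowd, and the loss per round vanishes as the crowd grows.
4. The mechanism that attains this regret asks only for labels and allows the task distribution to change in every round. With ex ante symmetric workers and equally likely answers, threshold effort and truthful reporting form an exact equilibrium.

Section 1.1 reviews earlier work and Section 2 gives the model. Section 3 studies a single stage. Section 4 presents the surrogate label, the mechanism and the regret bounds. Section 5 concludes. The appendices contain the longer proofs.

### 1.1 Related work

Learning a peer prediction bonus was studied by Liu and Chen (2016), using cost reports, and by Liu and Chen (2017), using posted prices. We take the problem and the two-group cross validation from the latter. Han et al. (2025) learn cost-efficient truthful payments with $\tilde O(\sqrt T)$ regret, for myopic agents with fixed skills. These works do not allow accuracy to vary among tasks that have the same answer. Neither does the model of Dawid and Skene (1979), whose symmetric version can be estimated at optimal rates (Bonald and Combes 2017). Shah, Balakrishnan, and Wainwright (2021) allow such variation under ordering constraints, with the aim of recovering the labels.

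The closest statistical work treats votes that are identically distributed given the task. There the distribution of the per-task parameter can be recovered to Wasserstein error $\Theta(1/N)$ from unlimited tasks (Tian, Kong, and Valiant 2017). From $T$ tasks the error is $\Theta(1/\sqrt{N\log T})$ over a range of larger $N$ (Vinayak et al. 2019). Plug-in estimates of the Bayes error have worst-case bias of order $1/\sqrt N$ (Ushio, Ishida, and Sugiyama 2025). A recent preprint (arXiv:2612.48663) estimates majority-vote accuracy and related metrics through localized polynomial approximations of the sign function. The polynomial method for nonsmooth functionals goes back to Lepski, Nemirovski, and Spokoiny (1999), and Bernstein's constant appears in Cai and Low (2011). Our lower bound of order $1/\sqrt{N\log T}$ follows the moment-matching argument of this literature.

The polynomial estimators in those works use unbiased estimates of the powers of one per-task parameter. When workers differ, even the square of their mean accuracy on a task has no unbiased estimate, because each worker answers once. We show that the limit itself changes, and we use a different estimator.

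Passing to generating functions and complex analysis is an idea from population recovery (Moitra and Saks 2013; Polyanskiy, Suresh, and Wu 2017; De, O'Donnell, and Servedio 2020). We also use the classical Bernstein–Walsh argument, Faber polynomials, and exponential weights (Auer et al. 2002).

## 2 Problem Formulation

### 2.1 Tasks and labels

There are $N\ge2$ workers. A task has an answer $\theta\in\{-1,1\}$ and a *competence* vector $x\in[0,1]^N$. Given $(\theta,x)$, the labels $L_1,\dots,L_N$ are independent and
$$\Pr[L_j=\theta]=(1+x_j)/2.$$
A *task law* $\mathcal D$ is any joint distribution of $(\theta,x)$. Worker $j$ has accuracy $p_j(\mathcal D)=(1+\mathbb Ex_j)/2$, and $\bar p(\mathcal D)$ is the average accuracy.

The labels can be generated as follows. Worker $j$ is *informed*, written $I_j=1$, independently with probability $x_j$. An informed worker's label is $\theta$, and any other worker's label is a fair coin. Workers do not observe $x$ or $I$.

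### 2.2 Reward mechanism

The bonus is chosen from a finite set $\mathcal B\subset[0,1]$ that contains $0$ and $1$. Let $A=|\mathcal B|$. A worker $j$ who is offered $B$ receives $BL_jL_k$, where $k$ is a random other worker offered the same bonus on the same task. A fixed base payment keeps total pay nonnegative and is omitted. With equally likely answers and a truthful peer, this rule has twice the expected value of the score of Dasgupta and Ghosh (2013), scaled by $B$.

### 2.3 Worker model

One task arrives in each round $t=1,\dots,T$. Tasks are independent, and their distributions may differ. The answer $\theta_t$ is uniform. Independently of it, worker $j$ has competences $0\le x^{\rm lo}_{j,t}\le x^{\rm hi}_{j,t}\le1$ under low and high effort. These pairs are exchangeable across workers and may be correlated in any way.

Low effort is free. The costs of high effort are drawn independently from a distribution $F_t$ on $[0,\infty)$. A worker sees his bonus and cost, chooses effort, observes a signal of the corresponding competence, and reports a label. He maximizes his expected total payment minus cost, without discounting. The workers know the distributions and the requester does not. Section 4.5 treats non-strategic workers, with no symmetry assumptions.

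### 2.4 Requester model and sequential learning

Fix an odd $K$ with $3\le K\le N/4$, and a weight $\eta>0$. In round $t$, before seeing any label for that task, the requester posts a bonus $B_t$ to a team of $K$ workers. Her output is their majority label $M_t$. Her utility from bonus $B$ is
$$U_t(B)=\Pr[M_t=\theta_t]-\eta B\,\mathbb E[L_jL_k],$$
where $j,k$ are distinct teammates. It is evaluated at the one-stage equilibrium of Lemma 1 below. By exchangeability it does not depend on the team.

She may also buy one label each from other workers, at bonuses in $\mathcal B$. We charge one unit for each such extra label. Her regret is
$$\mathrm{Reg}(T)=\max_{B\in\mathcal B}\sum_{t}U_t(B)-\mathbb E\sum_tU_t(B_t)+\mathbb E[\text{number of extra labels}].$$
Constants in regret bounds depend only on $\eta$. All other constants are absolute unless stated otherwise.

## 3 One-stage analysis

We drop the index $t$ and first describe the workers' behavior. For $q\in[0,1]$ and $j\ne k$, put
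$$x_j(q)=x_j^{\rm lo}+q(x_j^{\rm hi}-x_j^{\rm lo}),\qquad \gamma(q)=\mathbb E\big[(x_j^{\rm hi}-x_j^{\rm lo})\,x_k(q)\big].$$

**Lemma 1.** *The map $q\mapsto F(B\gamma(q))$ has a largest fixed point $q(B)$. It is a symmetric Bayesian Nash equilibrium to exert effort exactly when the cost is at most $B\gamma(q(B))$ and to report truthfully. The resulting labels follow Section 2.1 with competences $x_j(q(B))$.*

*Proof.* The map is nondecreasing on $[0,1]$, so Tarski's theorem gives $q(B)$. Suppose the others follow the stated strategy. Their costs are independent, so their labels have the stated form. Let worker $j$ choose effort $e$ and see signal $y$. Since $\theta$ is uniform and independent of the competences,
$$\mathbb E[L_k\mid y]=y\,\mathbb E[x_j^e\,x_k(q(B))].$$
The last expectation is nonnegative, so reporting $y$ is optimal. High effort then raises his expected payment by $B\gamma(q(B))$. ∎

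Each bonus therefore induces a task law. To compare bonuses, the requester needs the accuracy of that law, but even unlimited data give her only the distribution of the labels.

**Definition 2.** Two task laws are *equivalent* if they give the same distribution of $(L_1,\dots,L_N)$. Let $\Delta_N$ be the supremum of $|\bar p(\mathcal D)-\bar p(\mathcal D')|$ over equivalent pairs. Define $\Delta_{N,a}$ in the same way over the larger class in which, almost surely, $x\in[-1,1]^N$, $\sum_jx_j\ge0$, and at most $a$ coordinates are negative.

Bernstein's constant is
$$\beta=\inf\Big\{\sup_{t\in\mathbb R}\big||t|-f(t)\big|:\ f\text{ entire of exponential type at most }1\Big\}.\tag{1}$$
It equals $\lim_n nE_n$, where $E_n$ is the least uniform error of a degree-$n$ polynomial approximation to $|t|$ on $[-1,1]$ (see Lubinsky 2007). Its value is $0.2801\ldots$ (Varga and Carpenter 1985).

**Theorem 3.**

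1. *$\Delta_N=(\beta/\pi+o(1))\,\ln N/N$ as $N\to\infty$.*
2. *The supremum of $\sum_j|p_j(\mathcal D)-p_j(\mathcal D')|$ over equivalent task laws is $\Theta(\log N)$.*
3. *$\Delta_{N,a}=\Theta((\log N+\sqrt a)/N)$, uniformly over $0\le a\le N$.*

The proof is in Appendix A. For comparison, suppose all workers share one competence on each task. Equivalence then forces its even moments up to order $N$ to agree, and the usual duality gives the limit $E_N\sim\beta/N$. Differences between workers thus multiply the limit by a factor asymptotic to $(\ln N)/\pi$.

**Source of the logarithm.** An equivalent pair corresponds to an odd polynomial of degree at most $N$ that is bounded on two tangent discs. The difference in accuracy is $1/N$ times its derivative at the point of tangency. Polynomials grow very slowly into the two cusps at that point, so this one stays bounded within distance about $\pi/\ln N$ of it.

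## 4 Sequential Peer Prediction on Heterogeneous Tasks

### 4.1 Challenges

Pairwise agreement no longer measures accuracy. A crowd with competence $1/2$ on every task has accuracy $3/4$. A crowd that knows a quarter of the answers and guesses the rest has accuracy $5/8$. In both crowds, two workers agree with probability $5/8$.

Majority vote is a better reference, but it is far from the limit in Theorem 3. If about $\sqrt N$ workers are informed on each task, the majority is wrong with constant probability. Scoring each worker against the majority of the others then has total bias of order $\sqrt N$. We need a reference whose mean is unaffected by the workers who are guessing.

**A surrogate for ground truth.** Take a panel of $n$ labels with sum $S$, and a parameter $r\ge1$. Put $m=\lceil ne^{2r}\rceil$ and define
$$Z=\frac2\pi\int_0^\infty \operatorname{Im}\prod_{j=1}^n\Big(1+\frac{\mathrm iL_j}{v}\Big)\,\tanh^{2m}(v)\,\frac{dv}{v}.\tag{2}$$
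The imaginary part equals $(1+v^{-2})^{n/2}\sin(S\arctan(1/v))$. So $Z$ is an odd function of the vote count, and its $n+1$ values can be tabulated in advance.

Formula (2) modifies Dirichlet's integral $\operatorname{sgn}S=\frac2\pi\int_0^\infty\sin(S/v)\,dv/v$. Each guessing worker now contributes a factor of mean exactly one. The power of $\tanh$ suppresses the range where the product is very large.

**Theorem 4.** *Let $\Lambda=7(2+\ln n+2r)$. Then $|Z|\le(2+\ln n)\,e^{n/(2r^2)}$. Given $\theta$ and a set of exactly $b$ informed panel members, $Z$ has mean $\theta\,\sigma(b)$, where*
$$|1-\sigma(b)|\le\frac{\Lambda}{b+1}.$$

The proof is in Appendix B. With $r=1$, a large multiple of $\log n$ informed workers brings the mean of $Z$ close to $\theta$. Majority vote needs order $\sqrt n$ of them. Increasing $r$ accepts more bias in return for a smaller range.

**Incentives.** A patient worker may want to distort the data that set his future bonuses. Following Liu and Chen (2017), we price each half of the crowd using only the other half's data.

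### 4.2 Mechanism

Assume $NA\ln A\le T^{3/4}$. Set
$$n=\lfloor N/2\rfloor-K,\qquad r=\max\big\{1,\sqrt{8n/\ln T}\big\},\qquad V=1+\eta+(2+\ln n)e^{n/(2r^2)},$$
$$\alpha=(A\ln A)^{1/3}N^{-2/3}T^{-1/4},\qquad \lambda=V^{-1}\sqrt{2A\ln A/(\alpha T)}.$$

**Mechanism 1** (`Surrogate_Price`). Fix disjoint groups $G_+,G_-$ of $\lfloor N/2\rfloor$ workers each. Set the scores $S_+(B)=S_-(B)=0$ for all $B$. In each round, pick $g\in\{+,-\}$ uniformly and draw a random team from $G_g$.

- *Exploration, with probability $\alpha$.* Draw $B_t$ uniformly from $\mathcal B$ and offer it to all of $G_g$. The $n$ workers outside the team form the panel. Compute their surrogate $Z_t$. For two random distinct teammates $j,k$, put
$$Y_t=\tfrac12+\tfrac12M_tZ_t-\eta B_tL_jL_k,$$
and add $Y_t$ to the *other* group's score $S_{-g}(B_t)$.
- *Exploitation, otherwise.* Draw $B_t$ with probability proportional to $\exp(\lambda S_g(B))$ and offer it to the team.

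Workers are paid as in Section 2.2, with references drawn within the team and within the panel. The surrogate is used only for learning, so all bonus payments lie in $[-1,1]$.

### 4.3 Equilibrium analysis

**Lemma 5.** *Playing the strategy of Lemma 1 in every round is a Bayesian Nash equilibrium of* `Surrogate_Price`.

*Proof.* Let $j\in G_g$ and suppose all other workers follow that strategy. The groups, teams, exploration rounds and exploration bonuses do not depend on reports. The score $S_g$ depends only on exploration labels from $G_{-g}$, which $j$ cannot affect. Hence he affects neither when he is asked nor what he is offered.

His references respond only to the current bonus, cost and signal, and the current task is independent of the past. His total utility is therefore a sum of one-stage utilities, each of which Lemma 1 maximizes. ∎

The equilibrium is not unique. For example, constant reports also form one. We make no claim about collusion.

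### 4.4 Performance of `Surrogate_Price`

Write
$$\rho(N,T)=\frac{\ln N}N+\frac1{\sqrt{N\ln T}}.$$

**Theorem 6.** *If $NA\ln A\le T^{3/4}$, then at the equilibrium of Lemma 5,*
$$\mathrm{Reg}(T)=O\big(T\sqrt K\,\rho(N,T)+(NA\ln A)^{1/3}T^{3/4}\big).$$

**Theorem 7.** *Let $T\ge2$ and let workers respond to each bonus as in Lemma 1. Every posted-price mechanism of Section 2.4 has an instance with i.i.d. tasks on which*
$$\mathrm{Reg}(T)=\Omega\big(T\sqrt K\,\rho(N,T)\big).$$
*This holds even if, after every round, the requester sees for free the signals of all $N$ workers under both effort levels.*

The proofs are in Appendices C and D. When $T\ge(NA)^4$, the condition of Theorem 6 holds. Its second term is then dominated by the first, since $N^{5/6}(A\ln A)^{1/3}\le T^{5/24}$. In this range the minimax regret is therefore $\Theta(T\sqrt K\rho(N,T))$.

The term $1/\sqrt{N\ln T}$ is statistical and dominates until $\ln T$ reaches order $N/\ln^2N$. The term $\ln N/N$ never disappears. It comes from two instances in which all signals and costs have exactly the same joint distribution. Asking workers for richer messages would still give the same game, with the same equilibria, in both.

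The hard instances contain tasks at or near chance and have a deterministic effort cost. We do not claim the same lower bound under a concave cost distribution or a uniform margin above chance.

### 4.5 Beyond the game-theoretic model

Now let workers be non-strategic. Task $t$ specifies $\theta_t$ and a competence $x_{j,t}(B)\in[0,1]$ for each worker and bonus. Tasks are independent across rounds and otherwise arbitrary, so any sequence fixed in advance is allowed. The answers need not be balanced, the workers need not be symmetric, and the responses need not be monotone. Teams are drawn uniformly from the crowd, and $U_t$ is defined for such a team.

**Theorem 8.** *In this model,* `Surrogate_Price` *with the groups redrawn uniformly in every round satisfies the bound of Theorem 6, under the same condition. For $T\ge(NA)^4$ the minimax regret is $\Theta(T\sqrt K\rho(N,T))$.*

*Proof.* Appendix C proves the upper bound for both models. By Lemma 1, the instances of Theorem 7 are instances of this model. ∎

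## 5 Conclusion

When accuracy varies with the task, agreement cannot fully replace ground truth, and no posted-price mechanism has sublinear worst-case regret with a fixed crowd. Under independent errors and competence at least at chance, however, the missing information amounts to only $\Theta(\log N)$ workers' worth of accuracy. One explicit function of the vote count attains this order and gives an order-optimal mechanism over long horizons. Tasks with more than two answers, and errors that stay correlated given the answer and the competences, remain open.

# Appendix

## A Proof of Theorem 3

### A.1 Reduction to polynomials

For a power series $f(u)=\sum_{s\ge0}\mu_s(1+u)^s$, put $\|f\|=\sum_s|\mu_s|$. This norm is submultiplicative. Call a polynomial *admissible* if it is real and odd and has norm at most $1$. For equivalent laws $\mathcal D,\mathcal D'$, define
$$P(u)=\tfrac12(\mathbb E_{\mathcal D}-\mathbb E_{\mathcal D'})\prod_j(1+ux_j).\tag{3}$$
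For every set $J$ of workers,
$$\mathbb E\prod_{j\in J}L_j=\mathbb E\Big[\theta^{|J|}\prod_{j\in J}x_j\Big].\tag{4}$$
Applying (4) to sets of even size shows that $P$ is odd. Also $P'(0)=N(\bar p(\mathcal D)-\bar p(\mathcal D'))$. Both facts remain true when competences may be negative.

**Lemma 9.** *For nonnegative competences, $P$ is admissible. Conversely, every admissible polynomial of degree at most $N$ arises from an equivalent pair in which $\theta$ is uniform and independent of $x$, and $x$ is exchangeable.*

*Proof.* If $s$ is the number of informed workers, then $\mathbb E\prod_j(1+ux_j)=\mathbb E(1+u)^s$. This gives $\|P\|\le1$.

Conversely, let $P=\sum\mu_s(1+u)^s$ be admissible. Since $\sum\mu_s=P(0)=0$, the measures $2\mu^+$ and $2\mu^-$ have equal mass, at most $1$. Add the missing mass at $0$ to each. Under either measure, draw $s$, give competence $1$ to a uniformly random set of $s$ workers and $0$ to the rest, and draw $\theta$ uniformly and independently.

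For $|J|=d$ odd, (4) is zero under both laws. For $d$ even, the two values differ by $2\sum_s\mu_s\binom sd/\binom Nd$. The sum is the coefficient of $u^d$ in $P$, which is zero. The moments (4) determine the distribution of the labels, so the laws are equivalent. ∎

### A.2 Upper bounds in parts 1 and 3

**Lemma 10.** *For an equivalent pair in the class defining $\Delta_{N,a}$, we have $|P(u)|\le e^5$ on $|u|\le1/R$, where $R=\frac1\pi\ln N+2+\sqrt a$.*

*Proof.* Put $w=1/u$. If $\operatorname{Re}w\le-1/2$, then $\sum x_j\ge0$ gives
$$\prod_j\Big|1+\frac{x_j}w\Big|^2\le\exp\frac{\sum_j(x_j^2+2x_j\operatorname{Re}w)}{|w|^2}\le\exp\frac{\sum_j(x_j^2-x_j)}{|w|^2}\le\exp\frac{2a}{|w|^2}.$$
Since $P$ is odd, $|P(1/w)|\le e^{a/|w|^2}$ whenever $|\operatorname{Re}w|\ge1/2$. This proves the claim for such $w$.

On the strip $|\operatorname{Re}w|\le1/2$, consider
$$P(1/w)\,\tan^N(\pi w/2)\,\exp\big(-4a/(1-w^2)\big).$$
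Its singularity at $0$ is removable, and it is bounded and analytic. On the two boundary lines, $|\tan(\pi w/2)|=1$ and
$$\operatorname{Re}\frac4{1-w^2}=2\operatorname{Re}\Big(\frac1{1-w}+\frac1{1+w}\Big)\ge\frac1{|w|^2}.$$
By the Phragmén–Lindelöf principle, its modulus is at most $1$ throughout the strip.

If $w$ is in the strip and $|w|\ge R$, then $|\operatorname{Im}w|\ge R-1/2$. Hence
$$|\cot(\pi w/2)|\le\coth(\pi|\operatorname{Im}w|/2)\le1+1/N.$$
Also $|4a/(1-w^2)|\le4a/(R^2-1)\le4$. So $|P(1/w)|\le e^5$. ∎

Cauchy's estimate gives $|P'(0)|\le e^5R$, which is the upper bound in part 3.

For the sharp constant take $a=0$, and fix $\varepsilon>0$ and $0<\tau<\tau'<1$. The function $g(v)=P(v/R)$ is odd and bounded by $e^5$ on the unit disc. Put
$$\varphi(\xi)=\sum_s\mu_se^{s\xi/R}=g\big(R(e^{\xi/R}-1)\big).$$
For $|\xi|\le\tau'$, the argument of $g$ is within $1/R$ of $\xi$. On the disc of radius $(1+\tau')/2$, the derivative $g'$ is bounded in terms of $\tau'$ alone. So for large $N$ we have $|\varphi(\xi)+\varphi(-\xi)|\le C_{\tau'}/R$. Cauchy's estimate then gives, for every even $d$,
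$$\frac1{d!}\Big|\sum_s\mu_s(s/R)^d\Big|\le\frac{C_{\tau'}}R\,(\tau')^{-d}.\tag{5}$$

Choose $f$ in (1) with error at most $\beta+\varepsilon$. Replacing it by its even part, assume it is even. The function $f_\tau(t)=f(\tau t)/\tau$ approximates $|t|$ within $(\beta+\varepsilon)/\tau$ and has type at most $\tau$. Thus $f_\tau(t)=\sum_{d\text{ even}}c_dt^d/d!$ with $\limsup|c_d|^{1/d}\le\tau$, so $\sum|c_d|(\tau')^{-d}$ converges.

By (5), $\sum_s\mu_sf_\tau(s/R)=O(1/R)$, with a constant independent of $N$ and $P$. Therefore
$$\frac{|P'(0)|}R=\Big|\sum_s\mu_s\frac sR\Big|\le\frac{\beta+\varepsilon}\tau+O(1/R).$$
Letting $N\to\infty$, and then $\tau\to1$ and $\varepsilon\to0$, proves the upper bound in part 1.

### A.3 Lower bounds in parts 1 and 3

Fix $0<\varepsilon<\beta$.

**Step 1: a dual function.** Let $\mathcal M$ be the space of functions $\chi(t)=\int\omega(y)\cos(ty)\,dy$, where $\omega$ is real, smooth and compactly supported in $(1,\infty)$. These are even Schwartz functions. We claim that some $\chi\in\mathcal M$ satisfies
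$$\int_0^\infty|\chi|\le1,\qquad\int_0^\infty t\chi(t)\,dt\ge\beta-\varepsilon.\tag{6}$$
Otherwise, Hahn–Banach gives $\psi\in L^\infty(0,\infty)$ with $\|\psi\|_\infty\le\beta-\varepsilon$ and $\int_0^\infty(t-\psi(t))\chi(t)\,dt=0$ for all $\chi\in\mathcal M$. The even tempered distribution $|t|-\psi(|t|)$ then has Fourier transform supported in $[-1,1]$. By the Paley–Wiener–Schwartz theorem, it agrees almost everywhere with an entire function of type at most $1$. This contradicts (1).

Fix $\chi$ and $\omega$ satisfying (6). Constants in Steps 2 to 4 may depend on them.

**Step 2: an odd analytic function.** Let $D$ be a large even integer and put $R=(1-\varepsilon)\ln D/\pi$. For $\operatorname{Re}u<0$, define
$$P_\infty(u)=\int_0^\infty\chi(t)e^{Rtu}\,dt=-\frac1R\int\omega(y)\,\frac{u}{u^2+z^2}\,dy,\qquad z=y/R.$$
We have $\|e^{cu}\|=1$ for $c\ge0$, so $\|P_\infty\|\le1$. The second expression is odd and analytic near $0$. Differentiating along the negative axis gives $P_\infty'(0)\ge(\beta-\varepsilon)R$.

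**Step 3: a Faber polynomial.** Let $\Omega$ be the union of the discs $|u\pm1|\le1$. Under $w=1/u$, its exterior is the strip $|\operatorname{Re}w|<1/2$. The function $\Phi(u)=\cot(\pi/(2u))$ is analytic outside $\Omega$, with a simple pole at infinity. Its modulus is $1$ on $\partial\Omega\setminus\{0\}$ and tends to $1$ as $u\to0$ from outside $\Omega$.

Let $\Psi$ be the polynomial part of $\Phi^D$ at infinity. It is real and even, of degree $D$. Integrating around $\Omega$, its coefficient of $(1+u)^s$ is
$$\frac1{2\pi\mathrm i}\oint\frac{\Phi^D(\xi)}{(1+\xi)^{s+1}}\,d\xi,$$
and for $u$ outside the contour,
$$\Psi(u)-\Phi^D(u)=\frac1{2\pi\mathrm i}\oint\frac{\Phi^D(\xi)}{\xi-u}\,d\xi.$$
Take the contour to be the boundary of $\Omega\cup\{|\xi|\le\delta\}$ and let $\delta\to0$. Its length tends to $4\pi$, and $|1+\xi|\ge1$ on it. We obtain
$$\|\Psi\|\le2(D+1),\qquad|\Psi(u)-\Phi^D(u)|\le2/\operatorname{dist}(u,\Omega).$$

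For $y$ in the support of $\omega$ and $D$ large, $1/R\le z\le1$. So $\operatorname{dist}(\mathrm iz,\Omega)=\sqrt{1+z^2}-1\ge z^2/3$, and
$$|\Phi(\mathrm iz)|=\coth\frac\pi{2z}\ge1+2e^{-\pi R}=1+2D^{\varepsilon-1}.$$
Hence $|\Psi(\mathrm iz)|\ge e^{D^\varepsilon}-6R^2\ge\frac12e^{D^\varepsilon}$ for large $D$.

**Step 4: the polynomial.** Define
$$P(u)=-\frac1R\int\omega(y)\,\frac u{u^2+z^2}\Big(1-\frac{\Psi(u)}{\Psi(\mathrm iz)}\Big)dy.$$
The last factor is a real even polynomial that vanishes at $\pm\mathrm iz$. So $P$ is a real odd polynomial of degree less than $D$.

Partial fractions and geometric series give
$$\Big\|\frac u{u^2+z^2}\Big\|\le\frac1{|1+\mathrm iz|-1}\le3R^2.$$
Together with Step 3 and $|\Psi(0)|\le\|\Psi\|$, this shows that both $\|P-P_\infty\|$ and $|P'(0)-P'_\infty(0)|$ are $O(RDe^{-D^\varepsilon})=o(1)$.

Thus $P/\max\{1,\|P\|\}$ is admissible, and its derivative at $0$ is at least $(\beta-\varepsilon-o(1))R$. Take $D\in\{N-1,N\}$, apply Lemma 9, and let $\varepsilon\to0$. This completes part 1. The polynomial $u/2$ is also admissible, so $\Delta_N=\Omega(\log N/N)$ for all $N\ge2$.

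For part 3 it remains to obtain $\sqrt a/N$. In the first law take $x=0$. In the second, draw fair signs $y_1,\dots,y_a$ and let $\theta$ be their majority, with ties broken arbitrarily. Set $x_j=\theta y_j$ for $j\le a$, and $x_j=0$ otherwise. The labels are uniform on $\{-1,1\}^N$ under both laws. Under the second, $\sum x_j=|\sum y_j|\ge0$, and its mean is $\Omega(\sqrt a)$.

### A.4 Part 2

The lower bound follows from $\Delta_N=\Omega(\log N/N)$. For the upper bound, let $Z_{-j}$ be the surrogate of the $N-1$ workers other than $j$, with $r=1$. Let $s=\sum_jI_j$. By Theorem 4, whose proof does not use this appendix, $\mathbb E[L_jZ_{-j}]=\mathbb E[I_j\,\sigma(s-I_j)]$. Since $2p_j-1=\mathbb EI_j$,
$$\sum_j\Big|p_j-\frac{1+\mathbb E[L_jZ_{-j}]}2\Big|\le\frac12\,\mathbb E\sum_jI_j\,|1-\sigma(s-I_j)|\le\frac\Lambda2.$$
The last step holds because there are $s$ terms with $I_j=1$, each at most $\Lambda/s$. The quantities $\mathbb E[L_jZ_{-j}]$ are equal under equivalent laws. So the accuracies of two such laws differ by at most $\Lambda=O(\log N)$ in total. ∎

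## B Proof of Theorem 4

**Size.** We claim that for all $v>0$,
$$(1+v^{-2})^{n/2}\tanh^{2m-1}v\le e^{n/(2r^2)}.$$
For $v\ge r$ this is immediate. For $v\le r$, use $(1+v^{-2})\tanh^2v\le2$, together with $\tanh r\le1-e^{-2r}$ and $2m-1-n\ge m$. The left side is then at most $2^{n/2}(1-e^{-2r})^m\le2^{n/2}e^{-n}\le1$.

Also $|\sin(S\arctan(1/v))|\le\min\{1,n/v\}$, and
$$\int_0^\infty\min\{1,n/v\}\,\frac{\tanh v}v\,dv\le2+\ln n.$$
This proves the bound on $|Z|$ and the absolute convergence of (2).

**Mean.** Since $Z$ is odd, assume $\theta=1$. Write $z=1+\mathrm i/v$ and $W=\tanh^{2m}v$. The product in (2) has mean $z^b$. Replacing $v$ by $-v$ conjugates $z$, so
$$\sigma(b)=\frac1{\pi\mathrm i}\int_{\mathbb R}(z^b-1)\,W\,\frac{dv}v.$$
The integrand is analytic on $|\operatorname{Im}v|\le1/2$, because $W$ vanishes to order $2m>b$ at $0$. It is $O(|v|^{-2})$ at infinity. We may therefore move the contour to the line $\Gamma=\{\operatorname{Im}v=-1/2\}$, on which $|z|=1$.

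We use two identities:
$$\int_\Gamma(z^b-1)\frac{dv}v=0,\qquad\int_\Gamma(1-W)\frac{dv}v=\pi\mathrm i.$$
The first follows by closing the contour downward. In the second, the integrand is odd, so its integrals along $\operatorname{Im}v=\mp1/2$ are negatives of each other. They differ by $2\pi\mathrm i$ times the residue at $0$, which is $1$. Combining the identities gives
$$1-\sigma(b)=\frac1{\pi\mathrm i}\int_\Gamma z^b(1-W)\frac{dv}v.$$
Since $z^b/v=\frac{\mathrm iv}{b+1}(z^{b+1})'$, integration by parts yields
$$|1-\sigma(b)|\le\frac1{\pi(b+1)}\int_\Gamma\big(|1-W|+|v||W'|\big)\,|dv|.\tag{7}$$

Let $v=t-\mathrm i/2$ and $y=me^{-2|t|}$. Then
$$|\tanh v|^2=\frac{\cosh2t-\cos1}{\cosh2t+\cos1}\le1-\tfrac12e^{-2|t|},\qquad|\sinh2v|\ge\sin1\cdot\cosh2t\ge0.4\,e^{2|t|}.$$
So $|W|\le e^{-y/2}$ and $|W'|=4m|W|/|\sinh2v|\le10ye^{-y/2}$. Substituting $y$ for $t$ gives $\int_0^\infty|W'|\,dt\le10$. With $t_0=\frac12\ln m$,
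$$\int_0^\infty t|W'|\,dt\le10t_0+\int_{t_0}^\infty10(t-t_0)e^{-2(t-t_0)}dt=5\ln m+2.5.$$
Since $W\to1$ as $t\to\infty$, the same quantity bounds $\int_0^\infty|1-W|\,dt$.

Using $|v|\le|t|+1/2$ and symmetry in $t$, the integral in (7) is at most $20(1+\ln m)$. Finally, $20/\pi<7$ and $\ln m\le1+\ln n+2r$. ∎

## C Proof of Theorem 6 and the upper bound in Theorem 8

Condition on the past, on $g$, on whether the round explores, and on $B_t=B$. List the team and then the panel, each in random order. Their informedness indicators are exchangeable, and their joint law with $\theta_t$ depends only on $t$ and $B$. In Section 2.3 this follows from exchangeability of the workers. In Section 4.5 it follows from redrawing the groups. Let $\tilde U_t(B)$ be the conditional mean of $Y_t$ in an exploration round.

**Bias.** Suppose $s$ teammates and $b$ panel members are informed. Let $X$ be a sum of $K-s$ fair signs. The conditional mean of $M_t\theta_t$ is
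$$h(s)=\mathbb E\operatorname{sgn}(s+X)=\Pr[-s<X\le s].$$
This interval contains at most $s$ possible values of $X$, each of probability at most $(K-s+1)^{-1/2}$. Hence $h(s)\le2s/\sqrt K$ for $s\le\sqrt K$. The same bound is trivial for larger $s$.

Given $\theta_t$ and the informed set, $M_t$ and $Z_t$ are independent. By Theorem 4,
$$|\tilde U_t(B)-U_t(B)|=\tfrac12\big|\mathbb E[h(s)(1-\sigma(b))]\big|\le\frac\Lambda{\sqrt K}\,\mathbb E\frac s{b+1}.$$
Let $I$ indicate that the first teammate is informed. With the convention $0/0=0$, we have $I/(b+1)=I/(I+b)$. By exchangeability of this teammate and the $n$ panel members, its mean is at most $1/(n+1)$. Since $n+1\ge N/4$ and $\Lambda=O(\ln N+\sqrt{N/\ln T})$,
$$|\tilde U_t(B)-U_t(B)|\le\frac{\sqrt K\,\Lambda}{n+1}=O(\sqrt K\rho(N,T)).\tag{8}$$

**Learning.** We have $|Y_t|\le V$. Since $e^{n/(2r^2)}\le T^{1/16}$ and $n\le T$, also $V=O(T^{1/8})$. The condition $NA\ln A\le T^{3/4}$ and $N\ge12$ imply $\alpha\le1$ and $T\ge16$. They also give
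$$(\lambda V)^2=2(NA\ln A)^{2/3}T^{-3/4}\le2T^{-1/4}\le1.$$

Fix a group $g$. Let $\hat Y_t(B)$ be the increment of $S_g(B)$ in round $t$, and let $Q_t$ be the distribution proportional to $\exp(\lambda S_g)$ at the start of that round. Apply $e^z\le1+z+z^2$, valid for $|z|\le1$, to the potential $\ln\sum_Be^{\lambda S_g(B)}$. For every $B^*\in\mathcal B$ this gives
$$\sum_t\big(\hat Y_t(B^*)-\langle Q_t,\hat Y_t\rangle\big)\le\frac{\ln A}\lambda+\lambda\sum_t\langle Q_t,\hat Y_t^2\rangle.$$
Given the past, $\hat Y_t(B)$ has mean $\frac\alpha{2A}\tilde U_t(B)$ and second moment at most $\frac\alpha{2A}V^2$. Therefore
$$\mathbb E\sum_t\big(\tilde U_t(B^*)-\langle Q_t,\tilde U_t\rangle\big)\le\frac{2A\ln A}{\alpha\lambda}+\lambda V^2T=O\big((NA\ln A)^{1/3}T^{3/4}\big).$$
By (8), replacing $\tilde U_t$ with $U_t$ adds $O(T\sqrt K\rho(N,T))$.

The choice of group and the decision to explore are independent of the past. So the exploitation regret is at most the average of these bounds over the two groups. Exploration, including its extra labels, costs at most $\alpha T(1+\eta+N)=O((NA\ln A)^{1/3}T^{3/4})$. ∎

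## D Proof of Theorem 7

Let $M$ be the majority of a fixed team, and put $\kappa=K\binom{K-1}{(K-1)/2}2^{1-K}$. The standard bounds on central binomial coefficients give $\sqrt{K/2}\le\kappa\le\sqrt K$. When all workers have competence $\xi$, we have $\mathbb E[M\theta]=H(\xi)$, where
$$H(0)=0,\qquad H(1)=1,\qquad H'(\xi)=\kappa(1-\xi^2)^{(K-1)/2}.$$

### D.1 Two crowds that look alike

**Lemma 11.** *There are exchangeable distributions $\mathcal X_+,\mathcal X_-$ on $[0,1]^N$ with the following properties, when $\theta$ is uniform and independent of $x$.*

- *They give the same value of $\mathbb E[x_1x_2]$.*
- *Their label distributions are within total variation distance $1/(4T)$.*
- *The gap $\delta:=\mathbb E_+[M\theta]-\mathbb E_-[M\theta]$ is $\Omega(\sqrt K\rho(N,T))$.*

*Proof.* It suffices to obtain each term of $\rho$ with a separate pair.

*The term $\ln N/N$.* Let $N$ be large and $D=\lfloor N^{1/4}\rfloor$. Appendix A.3 gives an admissible $P=\sum_dg_du^d$ of degree at most $D$ with $g_1=\Omega(\ln N)$. Its coefficients satisfy $|g_d|=|\sum_s\mu_s\binom sd|\le\binom Dd$. Take the equivalent pair of Lemma 9, which has the first two properties.

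Let $\hat M_d$ be the Fourier coefficient of majority on a set of size $d$. It vanishes for even $d$, and $K\hat M_1=\kappa$. Parseval's identity gives $|\hat M_d|\binom Kd\le\binom Kd^{1/2}\le K^{d/2}$. Thus
$$\frac\delta2=\sum_{d\text{ odd}}\hat M_d\binom Kd\frac{g_d}{\binom Nd}\ge\frac{\kappa g_1}N-\sum_{d\ge3}\Big(\frac{\sqrt KD}N\Big)^d\ge\frac{\sqrt K}N\Big(\frac{g_1}{\sqrt2}-N^{-1/4}\Big).$$
This is $\Omega(\sqrt K\ln N/N)$. For bounded $N$, use $P=u/2$, which gives $\delta=\kappa/N$.

*The term $1/\sqrt{N\ln T}$.* Put $\ell=\lceil\log_2T\rceil+1\ge2$. If $\ell>N$, this term is $O(1/N)$ and the first pair suffices. Otherwise let $\xi_0=\frac14\sqrt{\ell/N}$.

Let $\varepsilon$ be the uniform distance on $[0,\xi_0]$ from $H$ to the even polynomials of degree at most $\ell$. By Hahn–Banach and the Riesz representation theorem, there are two distributions on $[0,\xi_0]$ whose even moments agree up to order $\ell$ and whose means of $H$ differ by $2\varepsilon$. Draw a common competence for all workers from one or the other. The first property holds.

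By Parseval's identity on $\{-1,1\}^N$, the squared $L^2$ distance between the two label densities, relative to the uniform measure, is at most
$$\sum_{d>\ell}\binom Nd\xi_0^{2d}\le\sum_{d>\ell}(e/16)^d\le4^{-\ell}.$$
So the total variation distance is at most $2^{-\ell-1}\le1/(4T)$.

It remains to bound $\varepsilon$ from below. Put $L_0=\xi_0\sqrt K\le\sqrt\ell$ and $\tilde H(\phi)=H(\xi_0|\sin\phi|)$. This function is $L_0$-Lipschitz and vanishes at $0$. Since $H'\ge\kappa/2$ on $[0,1/\sqrt K]$, we have $\tilde H(\phi)\ge L_0\phi/4$ for $0\le\phi\le1/\ell$.

The best polynomial yields an even trigonometric polynomial $Q$ of degree at most $\ell$ with $\|\tilde H-Q\|_\infty\le\varepsilon$. Convolution with the Jackson kernel yields a trigonometric polynomial $J$ of degree at most $\ell$ with $\|\tilde H-J\|_\infty\le CL_0/\ell$ and $\|J'\|_\infty\le L_0$.

Suppose $\varepsilon\le L_0/\ell$. Bernstein's inequality gives
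$$\|Q''\|_\infty\le\ell^2\|Q-J\|_\infty+\ell\|J'\|_\infty\le C_1L_0\ell,\qquad C_1=C+2.$$
As $Q'(0)=0$, for $0\le\phi\le1/\ell$ we get
$$L_0\phi/4\le2\varepsilon+C_1L_0\ell\phi^2/2.$$
Taking $\phi=1/(4C_1\ell)$ gives $\varepsilon\ge L_0/(64C_1\ell)$. This bound also holds if $\varepsilon>L_0/\ell$. Hence $\delta=2\varepsilon=\Omega(\sqrt{K/(N\ln T)})$. ∎

### D.2 Two pricing instances

Put $x_0=1/(1+4\eta)$. In instance $\pm$, tasks are i.i.d. and of three kinds.

| Kind | Probability | Low effort | High effort |
|---|---|---|---|
| Hard | $w$ | $x=0$ | $x\sim\mathcal X_\pm$ |
| Medium | $(1-w)(1-\nu)$ | $x=0$ | every $x_j=x_0$ |
| Easy | $(1-w)\nu$ | every $x_j=1$ | every $x_j=1$ |

We choose $w,\nu\in(0,1)$ below. By the first property in Lemma 11, both instances have $\gamma(q)=q\gamma_1$ with the same $\gamma_1>0$. Let $B'$ be the second largest bonus, and let every effort cost equal $(1+B')\gamma_1/2$. Then $q(1)=1$, and $q(B)=0$ for every other $B\in\mathcal B$. In particular $U_\pm(B)\le U_\pm(0)$ for $B<1$.

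Since $H$ is concave, $H(x_0)\ge x_0$. So $g_0:=\frac12H(x_0)-\eta x_0^2\ge x_0/4$. With expectations taken under $\mathcal X_\pm$,
$$U_\pm(1)-U_\pm(0)=w\Big(\tfrac12\mathbb E_\pm[M\theta]-\eta\,\mathbb E[x_1x_2]\Big)+(1-w)\big((1-\nu)g_0-\nu\eta\big).$$
The first bracket has absolute value at most $\eta+1/2$. Choose $w$, depending only on $\eta$, such that
$$\frac w{1-w}\Big(\eta+\frac12\Big)<\min\{x_0/4,\eta\}.$$
By continuity, some $\nu\in(0,1)$ makes the average of the two utility differences zero. For this $\nu$,
$$U_\pm(1)-U_\pm(0)=\pm w\delta/4.$$

After each round, reveal to the requester the kind of task and all signals at both effort levels, generated independently given the task. Only the high-effort signals on hard tasks differ in distribution between the instances. By Lemma 11, the entire histories are within total variation distance $1/4$. Thus in every round
$$\Pr\nolimits_+[B_t\ne1]+\Pr\nolimits_-[B_t=1]\ge3/4.$$
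Each of these events costs at least $w\delta/4$ in its instance. The two regrets therefore sum to at least $3w\delta T/16$, so one of them is $\Omega(T\sqrt K\rho(N,T))$. ∎
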